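# Sharp Likelihood Guarantees for Variational Autoencoders without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Autoencoders (VAE) are trained on the Evidence Lower Bound (ELBO), but their target is the marginal likelihood. Existing guarantees for the likelihood require nearly exact inference or a mixing condition. We prove that a small inference gap *per coordinate* suffices, even when the encoder and the posterior are almost mutually singular. Let $\delta$ be this gap, $d_\theta$ the number of model parameters, and $L$ the curvature per coordinate. A randomly perturbed stochastic gradient method drives the exact gradient of the normalized log-likelihood down to $\mathcal O(\sqrt{Ld_\theta\delta})$. Already for Gaussian VAE, no algorithm with query access to the decoder can improve this level by more than an absolute constant. For sequential and spatial VAE, we deduce that training on short blocks finds approximate stationary points of the full likelihood, at a cost independent of the size of the data. For state-space models of fixed latent dimension, this cost is polynomial in the model constants, although the memory of the model can be exponential in them.

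## 1 INTRODUCTION

Variational Autoencoders (Kingma and Welling, 2014; Rezende et al., 2014) replace the intractable posterior of a latent variable model by an encoder. The resulting objective, the ELBO, falls short of the log-likelihood by a Kullback-Leibler divergence called the inference gap. For an observation with $T$ pixels or time steps, this gap usually grows with $T$. One can hope that it is small per coordinate, but not that it is small in total.

Surendran et al. (2025) gave non-asymptotic rates for the convergence of VAE training to stationary points of the ELBO. Results for the likelihood itself proceed by making inference nearly exact. Surendran et al. (2024) and Rohleff and Schropp (2026) use importance weighting, as in IWAE (Burda et al., 2016), which in general needs a sample size exponential in the total gap (Chatterjee and Diaconis, 2018). Godichon-Baggioni et al. (2026) reduce the bias with multilevel Markov chain Monte Carlo, under geometric ergodicity.

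For dependent data, the usual way to control errors per coordinate is a mixing condition. Such conditions underlie the analysis of variational smoothing (Chagneux et al., 2024), of stochastic gradients computed on subsequences (Foti et al., 2014; Aicher et al., 2019), and of local particle filters (Rebeschini and van Handel, 2015). The sequential results of Surendran et al. (2025) assume strong mixing, with a constant that is exponential in the bounds on the networks. They leave open both the weakening of this assumption and the effect of training on segments.

Convex analysis offers a partial alternative. A small approximate subgradient implies that *some nearby point* is almost stationary (Brøndsted and Rockafellar, 1965). Analyses with inexact inner maximization accordingly control a nearby point (Jin et al., 2020), or rely on uniform concavity of the inner problem (Dvurechensky, 2017). In a VAE, the encoder gives no way to locate that point.

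This paper determines what a small gap per coordinate guarantees about the exact likelihood gradient at the parameter returned by training. Our contributions are the following.

- We prove that perturbed stochastic gradient ascent reaches a likelihood gradient of order $\sqrt{Ld_\theta\delta}$, uniformly in $T$ and without any condition on the shape of the posterior (Theorem 3.2).
- We prove a lower bound of the same order for all algorithms that query the decoder (Theorem 3.4).
- We show that sequential and spatial VAE can be trained on blocks, with unbounded latent spaces and no assumption of forgetting, stationarity or correct specification (Theorem 3.5).
- We give an explicit encoder for which no assumption on the gap is needed (Corollary 3.7).

## 2 NOTATION AND BACKGROUND

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|Y\|_p$ for the $L^p$ norm of a random variable, and $u_+=\max\{u,0\}$. Derivatives of the model are taken in $\theta\in\mathbb R^{d_\theta}$. The variables $\xi,\xi_1,\xi_2,\dots$ are independent, with density proportional to $e^{-\|u\|}$ on $\mathbb R^{d_\theta}$. They are centered, with $\mathbb E\|\xi\|=d_\theta$ and $\mathbb E\|\xi\|^2=d_\theta(d_\theta+1)$. The index $R$ is uniform on $\{1,\dots,n\}$ and independent of everything else.

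**Background.** Let $p_\theta(x,z)$ be the joint density of an observation of size $T$ and a latent variable. The data distribution $\pi$ is arbitrary, and may be the point mass at one long sequence. For an encoder $q$, the normalized log-likelihood and ELBO are

$$
\ell(\theta)=\frac1T\,\mathbb E_\pi[\log p_\theta(X)],\qquad
\mathcal L(\theta,q)=\frac1T\,\mathbb E_\pi\mathbb E_{q(\cdot|X)}\Big[\log\frac{p_\theta(X,Z)}{q(Z|X)}\Big].
$$

Their difference is the gap per coordinate,

$$
\Gamma(\theta,q)=\ell(\theta)-\mathcal L(\theta,q)=\frac1T\,\mathbb E_\pi\big[\mathrm D_{\mathrm{KL}}(q(\cdot|X)\,\|\,p_\theta(\cdot|X))\big].
$$

The identity of Louis (1982) reads

$$
\nabla^2\ell(\theta)=\nabla^2\mathcal L(\theta,q)\big|_{q=p_\theta(\cdot|x)}+\mathcal I(\theta),\qquad
\mathcal I(\theta)=\frac1T\,\mathbb E_\pi\big[\mathrm{Cov}_{p_\theta(\cdot|X)}(\nabla\log p_\theta(X,Z))\big]. \tag{1}
$$

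**A small gap does not give an accurate gradient.** Let $z$ be uniform on $\{0,1\}$, let $T$ be even, and observe $x=0\in\mathbb R^T$. Given $z$, the coordinates are independent Gaussians of unit variance. Half have mean $\theta-z$ and half have mean $1-z$. At $\theta=0$ the posterior is uniform, and the encoder $q$ concentrated on $z=0$ satisfies

$$
\Gamma(0,q)=\frac{\log2}{T},\qquad \nabla\mathcal L(0,q)=0,\qquad\text{whereas}\qquad \nabla\ell(0)=\frac14,\qquad\mathcal I(0)=\frac T{16}. \tag{2}
$$

Gradient ascent with this encoder never leaves $\theta=0$.

## 3 THEORETICAL GUARANTEES FOR THE LIKELIHOOD

### 3.1 Convergence Analysis in the General Setting

**Assumption 1.** The function $\ell$ is $C^2$, is bounded above, and satisfies (1). There is $L>0$ such that $\mathcal L(\cdot,q)$ is $C^2$ with $\nabla^2\mathcal L(\cdot,q)\succeq-L\,\mathrm I$, whenever $q$ is a posterior $p_{\theta'}(\cdot|x)$ or an encoder used in training.

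Provided one can differentiate under the integrals, the curvature condition holds when $\nabla^2\log p_\theta(x,z)\succeq-LT\,\mathrm I$. It requires no regularity in $z$. By (1), it implies

$$0\preceq\mathcal I(\theta)\preceq\nabla^2\ell(\theta)+L\,\mathrm I. \tag{3}$$

It gives no upper bound on $\nabla^2\ell$, which is of order $T$ in example (2).

We call a pair $(g,\Gamma)$ a *lower model at $\theta$* if, for all $\theta'$,

$$
\ell(\theta')\ge\ell(\theta)-\Gamma+\langle g,\theta'-\theta\rangle-\frac L2\|\theta'-\theta\|^2. \tag{4}
$$

Since $\ell\ge\mathcal L(\cdot,q)$, the pair $(\nabla\mathcal L(\theta,q),\Gamma(\theta,q))$ is a lower model. The first result shows that, at a random point, every lower model controls the exact gradient.

**Proposition 3.1.** *Let Assumption 1 hold. Let $\theta=\vartheta+b\xi$, where $b>0$ and $\vartheta$ is independent of $\xi$. Let $(g,\Gamma)$ be any random lower model at $\theta$, and set $M=\mathbb E\|g\|+\mathbb E[\Gamma]/b+Ld_\theta b$. Then*

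$$
\mathbb E\|\nabla\ell(\theta)\|\le eM+Ld_\theta b,\qquad \mathbb E[\operatorname{tr}\mathcal I(\theta)]\le eM/b .
$$

The point $\vartheta$ may come from any optimizer, and the encoder may depend on $\theta$ in any way. The qualitative principle is classical: derivatives of convex free energies converge at almost every parameter (Griffiths, 1964). Randomization was also used by Lee et al. (2018) to extract subgradients from approximate function values, and by Pang et al. (2017) to obtain stronger stationarity for differences of convex functions. The law of $\xi$ is borrowed from differential privacy (Chaudhuri et al., 2011).

Consider the recursion

$$
\theta_1=\theta_0+b\xi_1,\qquad \theta_{k+1}=\theta_k+\frac1L\,\hat g_k+b\xi_{k+1}. \tag{5}
$$

Once $\theta_k$ is known, an encoder $q_k$ is obtained by any rule, and $\hat g_k$ is a mini-batch estimate of $g_k=\nabla\mathcal L(\theta_k,q_k)$. We write $\Gamma_k=\Gamma(\theta_k,q_k)$. More generally, $(g_k,\Gamma_k)$ may be any lower model at $\theta_k$. Let $\mathcal F_k$ be the history up to its choice. The noise $\xi_{k+1}$ is independent of $\mathcal F_k$ and $\hat g_k$.

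**Theorem 3.2.** *Let Assumption 1 hold, let $\delta>0$, and run (5) with $b=\sqrt{\delta/(Ld_\theta)}$. Assume that*

$$
\mathbb E[\hat g_k|\mathcal F_k]=g_k,\qquad \mathbb E\big[\|\hat g_k-g_k\|^2\big|\mathcal F_k\big]\le\sigma^2/B,\qquad \mathbb E[\Gamma_R]\le\delta .
$$

*Set $\Delta=\sup\ell-\ell(\theta_0)$ and $\varepsilon_n^2=2L\Delta/n+\sigma^2/B$. Then*

$$
\mathbb E\|\nabla\ell(\theta_R)\|\le3\,\varepsilon_n+12\sqrt{Ld_\theta\,\delta}.
$$

*If in addition $\varepsilon_n^2\le Ld_\theta\delta$, then $\mathbb E[\operatorname{tr}\mathcal I(\theta_R)]\le14\,Ld_\theta$.*

The term $\varepsilon_n$ is the usual rate for smooth non-convex problems with batch size $B$ (Ghadimi and Lan, 2013). The gap needs to be small only on average along the trajectory, and the total gap $T\delta$ can be arbitrarily large.

The last statement says that, at the learned parameter, the posterior variance of the complete-data score is of order $T$, although it can be of order $T^2$ elsewhere. Such linear growth is normally derived from a mixing assumption. Here it is a consequence of training.

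### 3.2 Deep Gaussian VAE

Take a standard Gaussian prior on $\mathbb R^{d_z}$ and $p_\theta(x|z)=\mathcal N(x;G_\theta(z),c^2\mathrm I_T)$. Suppose that $C_0$ bounds each coordinate of $x$, and each coordinate of $G_\theta$ together with its gradient and Hessian in $\theta$. Then Assumption 1 holds with $L=3C_0^2/c^2$.

A smooth network satisfies such bounds when its weights and input pass through a bounded smooth map, such as the soft-clipping function of Surendran et al. (2025). In that case $\theta$ denotes the weights before clipping.

The next proposition shows that Gaussian encoders can have a small gap per coordinate, however multimodal the posterior is.

**Proposition 3.3.** *If $z\mapsto\log p_\theta(x|z)$ is $\lambda$-Lipschitz with $\lambda\ge1$, then some isotropic Gaussian $q$ satisfies $\mathrm D_{\mathrm{KL}}(q\,\|\,p_\theta(\cdot|x))\le d_z(4+2\log\lambda)$.*

When $\lambda=\mathcal O(T)$, an optimal Gaussian encoder therefore gives $\delta=\mathcal O(d_z\log T/T)$ in Theorem 3.2.

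We now show that the level $\sqrt{Ld_\theta\delta}$ cannot be improved. A *decoder query* at $(\theta,z)$ returns $G_\theta(z)$ and all its derivatives in $\theta$ and $z$. Score function gradients, pathwise gradients, importance weights and Langevin steps are all computed from such queries.

**Theorem 3.4.** *Fix $L,\delta>0$ and integers $d_\theta,n,Q\ge1$. There is $T$ with the following property. Consider any randomized algorithm that makes at most $Q$ decoder queries and returns $\theta_1,\dots,\theta_n$. There is a Gaussian VAE with $d_z=1$, $c=1$, a bounded $C^\infty$ decoder and data $x=0\in\mathbb R^T$, such that:*

*(i) Assumption 1 holds with constant $L$, and $\sup\ell-\inf\ell\le d_\theta\delta$;*

*(ii) the encoder $q=\mathcal N(0,1)$ satisfies $\mathbb E[\Gamma(\theta_R,q)]\le\delta$;*

*(iii) with probability at least $1/8$,*

$$\|\nabla\ell(\theta_R)\|\ge\frac1{50}\sqrt{Ld_\theta\,\delta}.$$

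Condition (ii) is the gap hypothesis of Theorem 3.2. The two theorems thus identify the best guarantee that is uniform in $T$ as $\Theta(\sqrt{Ld_\theta\delta})$, with no logarithmic loss. In particular, the factor $d_\theta$ is unavoidable for every fixed query budget.

### 3.3 Sequential and Spatial VAE

Let $I=\{1,\dots,N\}^r$ and $T=N^r$, with $r=1$ for time series and $r=2$ for images. Each site $t$ carries a latent variable $z_t\in\mathbb R^{d_z}$. The data $x$ are fixed, and

$$\log p_\theta(x,z)=\sum_{t\in I}\psi_t(\theta,z),$$

where $\psi_t$ depends only on the variables $z_s$ with $\|s-t\|_\infty\le1$. Write $W_t(z)=1+\sum_{\|s-t\|_\infty\le1}\|z_s\|^2$.

**Assumption 2.** Each $\psi_t$ is $C^2$ in $\theta$. There is $A\ge d_z$ such that, for all $t,\theta,z,z'$:

(i) $-AW_t(z)\le\psi_t(\theta,z)\le A-\|z_t\|^2$;

(ii) $\|\nabla\psi_t(\theta,z)\|+\|\nabla^2\psi_t(\theta,z)\|\le AW_t(z)$;

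(iii) $|\psi_t(\theta,z)-\psi_t(\theta,z')|\le A\,(W_t(z)+W_t(z'))\,\|z-z'\|$.

These are growth conditions, and they do not require weak interactions. They may be checked after an affine change of each $z_t$, which leaves $\ell$ unchanged. In the following examples, the networks are bounded, have two bounded derivatives in $\theta$, and are Lipschitz in their input.

- *Deep Gaussian state-space models.* Here $z_t\sim\mathcal N(\mu_\theta(z_{t-1}),\tau^2\mathrm I)$ and $x_t\sim\mathcal N(G_\theta(z_t),c^2\mathrm I)$, with bounded data. Use the coordinates $z_t/(2\tau)$.
- *Nonergodic or explosive dynamics.* The two means are $Fz_{t-1}+\mu_\theta(z_{t-1})$ and $z_t+G_\theta(z_t)$, where $F$ is any fixed matrix and $x_t-Fx_{t-1}$ is bounded. Use the coordinates $(z_t-x_t)/(2c)$.
- *Convolutional VAE.* A grid of independent Gaussian latents is decoded locally into bounded data. Larger receptive fields are handled by grouping sites.

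In each case $A$ is polynomial in the bounds, the dimensions per site, and the noise scales and their inverses. The memory can be much longer. For instance, take $\mu(z)=a\tanh z$, $\tau=1$ and uninformative observations. Then $A=\mathcal O(a^2)$, but the sign of the state persists for $e^{\Omega(a^2)}$ steps.

**Training on blocks.** Let $2\le m\le N$, and partition $I$ into boxes, called blocks, whose sides lie in $[m,2m)$. For $S\subseteq I$, let $z^S$ equal $z$ on $S$ and zero elsewhere, and set

$$H_S(\theta,z)=\sum_{t\in S}\psi_t(\theta,z^S),\qquad Z_S(\theta)=\int e^{H_S(\theta,z)}\prod_{t\in S}\mathrm dz_t .$$

For a state-space model, $Z_S$ is the likelihood of a segment started from a fixed state. Such split-data likelihoods go back at least to Rydén (1994).

A *sampler* on $S$ is a finite random family of points $z^j$ and weights $w_j>0$ such that $\mathbb E\sum_jw_jf(z^j)\le\int f$ for all measurable $f\ge0$. It defines the estimate

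$$\hat Z_S(\theta)=\sum_jw_j\,e^{H_S(\theta,z^j)} .$$

One draw from an encoder $q$, with weight $1/q(z)$, gives the ELBO of the block as $\mathbb E\log\hat Z_S$. The encoder may have any factorization, including backward kernels. Several independent draws give the IWAE objective.

To form $\hat g_k$, draw $B$ blocks independently with probabilities $|S|/T$, and run their samplers independently. Then average the vectors $|S|^{-1}\nabla\log\hat Z_S(\theta_k)$, differentiating with the points and weights held fixed.

**Theorem 3.5.** *Let Assumption 2 hold and let $\eta\in[0,1]$. Assume that for every iteration and every block, conditionally on the past,*

$$\big\|\big(\log Z_S(\theta_k)-\log\hat Z_S(\theta_k)\big)_+\big\|_2\le\eta\,|S|. \tag{6}$$

*There is $C_r$ such that (5), tuned as in Theorem 3.2 with $L=C_rA^3$ and $\delta=\eta+C_rA^{r+3}/m$, satisfies*

$$
\mathbb E\|\nabla\ell(\theta_R)\|=\mathcal O\left(\frac{A^{5/2}}{\sqrt n}+\frac{A^3}{\sqrt B}+\sqrt{d_\theta A^3\Big(\eta+\frac{A^{r+3}}m\Big)}\right).
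$$

*Both $C_r$ and the implied constant depend only on $r$.*

The left-hand side concerns the exact likelihood of the whole observation, including all dependence between blocks. The right-hand side contains neither $T$ nor a mixing constant.

Condition (6) can always be enforced. At each site $t\in S$, draw $K$ independent points $z_t^1,\dots,z_t^K$ from a density $q_t$. Use all combinations $z^j=(z_t^{j_t})_{t\in S}$, for $j\in\{1,\dots,K\}^S$, with weights $w_j=\prod_t(Kq_t(z_t^{j_t}))^{-1}$. This is the tensor Monte Carlo sampler of Aitchison (2019). For a state-space model, the forward-backward recursion computes $\nabla\log\hat Z_S$ from $\mathcal O(mK^2)$ evaluations of the potentials $\psi_t$ and their gradients.

**Proposition 3.6.** *Let Assumption 2 hold. There are constants $C_r',C_r''$ such that, with $q_t=\mathcal N(0,C_r'm^rA^{r+2}\,\mathrm I)$ and $K\ge(Am)^{C_r''d_z}$, condition (6) holds at every $\theta$ with $\eta=2/m$.*

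Substituting this value in Theorem 3.5 gives a guarantee with no hypothesis on the encoder.

**Corollary 3.7.** *Let Assumption 2 hold and let $\varepsilon\in(0,1]$. There are choices*

$$m=\Theta(d_\theta A^{r+6}\varepsilon^{-2}),\qquad n=\Theta(A^5\varepsilon^{-2}),\qquad B=\Theta(A^6\varepsilon^{-2})$$

*such that, for every $N\ge m$, recursion (5) with the sampler of Proposition 3.6 achieves $\mathbb E\|\nabla\ell(\theta_R)\|\le\varepsilon$. The number of evaluations does not depend on $T$. For a state-space model, the method reads $\mathcal O(d_\theta A^{18}\varepsilon^{-6})$ time steps and uses $(2d_\theta A/\varepsilon)^{\mathcal O(d_z)}$ evaluations.*

In the $\tanh$ example, these segments are polylogarithmic in the memory length.

## 4 DISCUSSION

A gap of $\delta$ per coordinate allows a VAE to be trained to likelihood stationarity at the level $\sqrt{Ld_\theta\delta}$, and in general no further. The guarantee is informative when parameters are shared across a large observation. For very large decoders, the lower bound shows that a small gap alone cannot certify a small likelihood gradient.

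The results have several limits. They concern stationarity in $\theta$, in first moment. They do not give global optimality, or stationarity of a full-sequence ELBO in the encoder parameters. In Theorems 3.2 and 3.5, the gap is measured after the perturbation, so the encoder must follow the iterates. Corollary 3.7 removes this hypothesis at a cost exponential in $d_z$ and, when $r\ge2$, in a power of $m$. We have not optimized the exponents in Section 3.3, and we report no experiments. It remains open whether the block length must grow with $d_\theta$.

---

# Supplementary Materials

**Notations.** Throughout the proofs, $D=d_\theta$ and $d=d_z$.

## A CONVERGENCE PROOFS

### A.1 Proof of Proposition 3.1

The proof rests on the fact that moving uphill on a convex function expands volume.

**Lemma A.1.** *Let $h:\mathbb R^D\to\mathbb R$ be convex and $C^2$, and let $Y=\vartheta+b\xi$ with $\vartheta$ fixed. Define $u(y)=h(y)-\min_{\|y'-y\|\le b}h(y')$. Then*

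$$\mathbb E\|\nabla h(Y)\|\le\frac eb\,\mathbb E[u(Y)],\qquad \mathbb E[\operatorname{tr}\nabla^2h(Y)]\le\frac1b\,\mathbb E\|\nabla h(Y)\|.$$

*Proof.* Let $f$ be the density of $Y$. Its logarithm is $1/b$-Lipschitz. For $\lambda>0$, set

$$V(p)=\frac p{\sqrt{\|p\|^2+\lambda^2}},\qquad\Psi(y)=y+bV(\nabla h(y)).$$

The Jacobian matrix $V'$ is symmetric positive definite, so $V$ is strictly monotone. The $C^1$ map $\Psi$ has three properties.

First, it is injective. Suppose $\Psi(y)=\Psi(y')$, and write $p=\nabla h(y)$ and $p'=\nabla h(y')$. By convexity,

$$0\le\langle y-y',p-p'\rangle=-b\,\langle V(p)-V(p'),p-p'\rangle .$$

Hence $p=p'$, and then $y=y'$.

Second, $\det\Psi'=\det(\mathrm I+bV'\nabla^2h)\ge1$. Indeed, the product of a positive definite matrix and a positive semidefinite matrix has nonnegative real eigenvalues.

Third, $\|\Psi(y)-y\|\le b$. Therefore $f(y)\le e\,f(\Psi(y))$, and

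$$u(\Psi(y))\ge h(\Psi(y))-h(y)\ge b\,\langle\nabla h(y),V(\nabla h(y))\rangle\ge b\,(\|\nabla h(y)\|-\lambda).$$

Since $u\ge0$, these properties and a change of variables give

$$b\,\big(\mathbb E\|\nabla h(Y)\|-\lambda\big)\le e\int u(\Psi(y))\,f(\Psi(y))\det\Psi'(y)\,\mathrm dy\le e\,\mathbb E[u(Y)].$$

Letting $\lambda\to0$ proves the first inequality.

For the second, take smooth compactly supported functions $0\le\varphi_j\le1$ that converge pointwise to $1$, with $\|\nabla\varphi_j\|\le1/j$. Integration by parts yields

$$\int\varphi_jf\operatorname{tr}\nabla^2h=-\int\langle\nabla h,\nabla(\varphi_jf)\rangle\le\Big(\frac1b+\frac1j\Big)\mathbb E\|\nabla h(Y)\|.$$

As $\operatorname{tr}\nabla^2h\ge0$, Fatou's lemma concludes the proof. ∎

*Proof of Proposition 3.1.* Condition on $\vartheta$ and set $h(y)=\ell(y)+L\|y-\vartheta\|^2/2$, which is convex by (3). Adding this quadratic to (4) gives, for all $y$,

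$$h(y)\ge h(\theta)-\Gamma+\langle g+Lb\xi,\,y-\theta\rangle .$$

Thus $u(\theta)\le\Gamma+b\|g\|+Lb^2\|\xi\|$, and Lemma A.1 gives $\mathbb E\|\nabla h(\theta)\|\le eM$. The first claim follows from $\nabla\ell(\theta)=\nabla h(\theta)-Lb\xi$. The second follows from $\mathcal I\preceq\nabla^2h$ and the second inequality of the lemma. ∎

### A.2 Proof of Theorem 3.2

The choice of $b$ gives $\frac L2b^2\,\mathbb E\|\xi\|^2=(D+1)\delta/2\le D\delta$. Apply (4) with $\theta'=\theta_{k+1}$ and take conditional expectations:

$$
\mathbb E[\ell(\theta_{k+1})|\mathcal F_k]\ge\ell(\theta_k)-\Gamma_k+\frac{\|g_k\|^2}{2L}-\frac{\sigma^2}{2LB}-D\delta .
$$

By (3), we also have $\mathbb E[\ell(\theta_1)]\ge\ell(\theta_0)-D\delta$. Since $\ell$ is bounded above, induction shows that all terms are integrable.

For $k=n$, use $\theta'=\theta_n+\hat g_n/L$ instead, which removes the term $D\delta$. Summing over $k$ gives

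$$
\mathbb E\|g_R\|^2\le\frac{2L\Delta}n+\frac{\sigma^2}B+2L(1+D)\delta\le\varepsilon_n^2+4LD\delta .
$$

Each $\theta_k$ is the sum of $b\xi_k$ and a variable independent of $\xi_k$. Proposition 3.1 therefore applies to it, with a constant $M_k$. These constants satisfy

$$
\frac1n\sum_{k=1}^nM_k\le\mathbb E\|g_R\|+\frac\delta b+LDb\le\varepsilon_n+4\sqrt{LD\delta}.
$$

Hence $\mathbb E\|\nabla\ell(\theta_R)\|\le e\,\varepsilon_n+(4e+1)\sqrt{LD\delta}$, and $4e+1<12$.

If $\varepsilon_n^2\le LD\delta$, the second bound of the proposition gives $\mathbb E[\operatorname{tr}\mathcal I(\theta_R)]\le5e\sqrt{LD\delta}/b=5eLD\le14LD$. ∎

## B DEEP GAUSSIAN VAE

### B.1 Proof of Proposition 3.3

Let $f(z)=\log p_\theta(x,z)$ and let $z^*$ maximize $f$. Then $\|z^*\|\le\lambda$, since otherwise a small move toward the origin would increase $f$. Consequently,

$$
f(z^*+u)-f(z^*)\le\min\Big\{0,\;2\lambda\|u\|-\frac{\|u\|^2}2\Big\}\le1-\frac{\|u\|^2}{64\lambda^2}.
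$$

The last step follows by treating $\|u\|\le8\lambda$ and $\|u\|>8\lambda$ separately. Integrating gives $\log p_\theta(x)\le f(z^*)+1+\frac d2\log(64\pi\lambda^2)$.

For $q=\mathcal N(z^*,\lambda^{-2}\mathrm I)$, we have $\mathbb E_qf\ge f(z^*)-\sqrt d-d/2$, and the entropy of $q$ is $\frac d2\log(2\pi e/\lambda^2)$. The divergence is therefore at most

$$1+\sqrt d+\frac d2\log(32\lambda^4)\le d\,(4+2\log\lambda).\qquad∎$$

### B.2 Proof of Theorem 3.4

The construction is a random coding argument. Over a flat likelihood we place many smooth hills, each accessible only through a tiny set of latent values. A typical parameter lies near the foot of a hill. Its height there is a fraction of order $1/D$ of the peak, while the slope is already of full size.

**Step 1: the hills.** Let $a=D\delta/25$, $s=\sqrt{a/L}$, and

$$U(\theta)=a\sum_{j=1}^D\big(1-\cos(\theta_j/s)\big).$$

Then $0\le U\le2aD$ and $\|\nabla^2U\|\le L$. If $U(\theta)\le a$, every cosine is nonnegative. In that case $\sin^2\ge1-\cos$ in each coordinate, so

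$$\|\nabla U(\theta)\|^2\ge L\,U(\theta). \tag{7}$$

Let $F$ be the distribution function of $U$ at a uniform point of the cube $[-\pi s,\pi s]^D$. It is continuous, and $0<F(a)\le1/2$. We claim that

$$F(va)\le v^{D/2}F(a),\qquad 0<v\le1. \tag{8}$$

Suppose that $\theta$ lies in the cube and $U(\theta)\le va$. The inequality $1-\cos y\ge2y^2/\pi^2$ on $[-\pi,\pi]$ shows that $\theta/\sqrt v$ also lies in the cube. Since $(1-\cos y)/y^2$ decreases on $(0,\pi]$, we have $U(\theta/\sqrt v)\le U(\theta)/v\le a$. Comparing volumes proves (8).

Let $P=\lfloor1/F(a)\rfloor$, so that $1/2\le PF(a)\le1$. Draw centers $c_1,\dots,c_P$ independently and uniformly in the cube. Write $U_i=U(\theta-c_i)$ and $U_*=\min_iU_i$. For fixed $\theta$, periodicity and (8) give $\mathbb P(U_*\le va)\le v^{D/2}$. Also $\mathbb P(U_*\ge a)=(1-F(a))^P\le e^{-1/2}$. Therefore

$$
\mathbb E(a-U_*)_+\le\frac{2a}{D+2},\qquad
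\mathbb P\Big(\frac a{100}<U_*<a\Big)\ge1-e^{-1/2}-\frac1{10}>0.29 . \tag{9}
$$

**Step 2: the VAE.** Choose an integer $J$ with $(Q+2D)P/J\le1/(50D)$. Partition $\mathbb R$ into $J$ intervals of equal standard Gaussian mass. In each interval, fix a smooth bump with values in $[0,1]$, compactly supported in its interior and equal to $1$ on a subinterval.

Select $P$ distinct intervals uniformly at random, independently of the centers, and call their bumps $\chi_1,\dots,\chi_P$. Define

$$
f_\theta(z)=\sum_{i=1}^P\chi_i(z)\,(a-U_i),\qquad G_\theta(z)=\sqrt{2(1+a-f_\theta(z))}\;(1,\dots,1)\in\mathbb R^T .
$$

Since $-2aD\le f_\theta\le a$, the decoder is bounded and smooth. At $x=0$, the function $T^{-1}\log p_\theta(x|z)$ equals $f_\theta(z)$ up to a constant, which we drop. As $\|\nabla^2f_\theta(z)\|\le L$, Assumption 1 holds.

With $q=\mathcal N(0,1)$, we have

$$
-\frac{2aDP}J\le\mathbb E_qf_\theta=\mathcal L(\theta,q)\le\ell(\theta)=\frac1T\log\mathbb E_qe^{Tf_\theta}\le(a-U_*)_+ . \tag{10}
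$$

In particular $\sup\ell-\inf\ell\le2a\le D\delta$, so (i) holds for every draw.

**Step 3: the gradient at a fixed parameter.** Fisher's identity gives

$$\nabla\ell(\theta)=-\sum_i\mathbb E_{p_\theta(\cdot|x)}[\chi_i]\,\nabla U(\theta-c_i).$$

The minimizing index $i^*$ is almost surely unique. On the event $U_*<a$, the posterior concentrates, as $T\to\infty$, where $f_\theta$ is close to its maximum $a-U_*$. Hence the posterior mean of $\chi_{i^*}$ tends to $1$, the others tend to $0$, and $\nabla\ell(\theta)\to-\nabla U(\theta-c_{i^*})$.

On the event in (9), the norm of this limit exceeds $\sqrt{La}/10=\sqrt{LD\delta}/50$, by (7). We can thus fix $T$ so that

$$\mathbb P\big(\|\nabla\ell(\theta)\|\ge\sqrt{LD\delta}/50\big)\ge0.27 . \tag{11}$$

By periodicity, this probability does not depend on $\theta$. The choice of $T$ does not depend on the algorithm.

**Step 4: adaptive algorithms.** Run the algorithm with the same random seed on the decoder obtained by setting $f\equiv0$. The queries and outputs of this reference run are independent of the centers and the selected intervals. The two runs coincide unless a query of the reference run falls in a selected interval. This event has probability at most $QP/J\le0.02$.

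Average over the model, the seed and $R$. By (9) and (10),

$$
\mathbb E[\Gamma(\theta_R,q)]\le\frac{2a}D+\frac{aQP}J+\frac{2aDP}J\le\frac{2.02\,a}D\le\frac\delta{10}.
$$

By (11), the event in (iii) has averaged probability at least $0.27-0.02=1/4$.

Markov's inequality shows that (ii) fails on a set of models of probability at most $1/10$. The conditional probability of the event in (iii), given the model, lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ on a set of models of probability at least $1/8$. Since $1/8>1/10$, some model satisfies both (ii) and (iii). ∎

## C SEQUENTIAL AND SPATIAL VAE

In this section, $\nu=3^r$, and $C$ denotes constants that depend only on $r$. For $S\subseteq I$, let $P_S$ be the law with density $e^{H_S(\theta,\cdot)}/Z_S(\theta)$, so that $P_I$ is the posterior. Configurations on $S$ are extended by zero. All bounds are uniform in $\theta$.

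### C.1 Moments and the Cost of Cutting

The first lemma is a quantitative moment estimate in the spirit of Ruelle (1976). Its proof uses the hole-filling argument of Widman (1971).

**Lemma C.1.** *Under Assumption 2(i), for every $S\subseteq I$,*

$$
-\nu A^2|S|\le\log Z_S\le2A|S|,\qquad
\log\mathbb E_{P_S}e^{\|z\|^2/2}\le2\nu A^2|S|,\qquad
\max_{t\in S}\mathbb E_{P_S}\|z_t\|^2\le CA^{r+2}.
$$

*Proof.* Distances are taken in $\|\cdot\|_\infty$. Let $U\subseteq S$. Write $U^+$ for the sites of $S$ within distance $1$ of $U$, and $\partial U$ for the sites of $S\setminus U$ within distance $2$ of $U$. Given the other variables, $z_U$ has density proportional to $\exp(\sum_{t\in U^+}\psi_t)$.

The upper bound in Assumption 2(i), together with $d\le A$, gives

$$
\int\exp\Big(\tfrac12\|z_U\|^2+\sum_{t\in U^+}\psi_t\Big)\mathrm dz_U\le e^{A|U^+|}(2\pi)^{d|U|/2}\le e^{2A|U^+|}.
$$

For a lower bound, restrict each $z_t$ with $t\in U$ to $[-\frac12,\frac12]^d$. Each site appears in at most $\nu$ of the weights $W_t$, so

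$$
\log\int\exp\Big(\sum_{t\in U^+}\psi_t\Big)\mathrm dz_U\ge-A\Big(|U^+|+\frac{\nu d|U|}4+\nu\|z_{\partial U}\|^2\Big).
$$

Since $3A\le\nu A^2$, these two bounds imply

$$
\log\mathbb E_{P_S}\big[e^{\|z_U\|^2/2}\,\big|\,z_{S\setminus U}\big]\le2\nu A^2|U^+|+\nu A\|z_{\partial U}\|^2. \tag{12}
$$

Taking $U=S$ in the three displays proves the first two claims.

Now fix $t\in S$. Let $U_j$ be the set of sites of $S$ within distance $2j$ of $t$, and set $u_j=\mathbb E_{P_S}\|z_{U_j}\|^2$. This sequence is bounded. With $\kappa=2\nu A$, Jensen's inequality and (12) give

$$u_j\le2A\kappa(4j+3)^r+\kappa\,(u_{j+1}-u_j).$$

Hence $u_j\le\beta u_{j+1}+2A(4j+3)^r$, where $\beta=\kappa/(1+\kappa)<1$. Iterating,

$$u_0\le2A\,4^r\sum_{j\ge0}\beta^j(j+1)^r\le2A\,4^r\,r!\,(1+\kappa)^{r+1}\le CA^{r+2}.\qquad∎$$

**Lemma C.2.** *Under Assumption 2(i), with the sum taken over the blocks,*

$$\Big|\ell(\theta)-\frac1T\sum_S\log Z_S(\theta)\Big|\le\frac{CA^{r+3}}m .$$

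*Proof.* Let $E$ be the set of sites that have a neighbor in another block. Then $|E|\le2rT/m$. For $t$ in a block $S$, both $\psi_t(\theta,z)$ and $\psi_t(\theta,z^S)$ lie in $[-AW_t(z),A]$, and they are equal if $t\notin E$. Thus $\Phi=H_I-\sum_SH_S$ satisfies $|\Phi|\le2A\sum_{t\in E}W_t$.

Jensen's inequality gives

$$\mathbb E_{\otimes_SP_S}[\Phi]\le\log Z_I-\sum_S\log Z_S\le\mathbb E_{P_I}[\Phi].$$

Under both laws, $\mathbb E[W_t]\le CA^{r+2}$ by Lemma C.1. Dividing by $T$ proves the claim. ∎

### C.2 Proof of Theorem 3.5

We verify the hypotheses of Theorem 3.2.

**Assumption 1.** By Assumption 2, the function $e^{H_I}$ and its first two derivatives in $\theta$ are dominated by a polynomial times $e^{-\|z\|^2}$. Hence $\ell$ is $C^2$ and (1) holds. Lemma C.1 gives $\Delta\le CA^2$. It also gives $\mathbb E_q\|z\|^2\le4\nu A^2T$ for every posterior $q$. For such $q$,

$$\|\nabla^2\mathcal L(\cdot,q)\|\le\frac AT\sum_t\mathbb E_q[W_t]\le CA^3 .$$

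**Moments of the weighted sample.** Condition on the past, write $\theta=\theta_k$, and fix a block $S$. Set

$$
\bar w_j=\frac{w_je^{H_S(\theta,z^j)}}{\hat Z_S(\theta)},\qquad
\zeta=\log\frac{Z_S(\theta)}{\hat Z_S(\theta)},\qquad
Y=\frac1{|S|}\sum_j\bar w_j\sum_{t\in S}W_t(z^j),
$$

and

$$
V=\frac{e^{-2\nu A^2|S|}}{Z_S(\theta)}\sum_jw_j\,e^{H_S(\theta,z^j)+\|z^j\|^2/2}.
$$

The definition of a sampler and Lemma C.1 give $\mathbb E[V]\le1$. Since $(\log v)_+^2\le v$, it follows that $\|(\log V)_+\|_2\le1$. By Jensen's inequality,

$$\frac12\sum_j\bar w_j\|z^j\|^2\le\log\sum_j\bar w_je^{\|z^j\|^2/2}=2\nu A^2|S|+\log V+\zeta .$$

Combine this with (6) and the bound $\sum_{t\in S}W_t(z)\le|S|+\nu\|z\|^2$. We obtain $\|Y\|_2\le CA^2$.

**Variance.** The block gradient

$$\hat g_S=\frac1{|S|}\nabla\log\hat Z_S(\theta)=\frac1{|S|}\sum_j\bar w_j\nabla H_S(\theta,z^j)$$

satisfies $\|\hat g_S\|\le AY$. Therefore $\hat g_k$ has conditional mean $g_k=\sum_S(|S|/T)\,\mathbb E[\hat g_S]$, and we may take $\sigma^2=CA^6$.

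**Lower model.** For any $\theta'$, Jensen's inequality and Taylor's formula give

$$
\begin{aligned}
\log\hat Z_S(\theta')-\log\hat Z_S(\theta)&\ge\sum_j\bar w_j\big(H_S(\theta',z^j)-H_S(\theta,z^j)\big)\\
&\ge|S|\Big(\langle\hat g_S,\theta'-\theta\rangle-\frac{AY}2\|\theta'-\theta\|^2\Big).
\end{aligned}
$$

Moreover, $\log Z_S(\theta')\ge\mathbb E\log\hat Z_S(\theta')$ by Jensen's inequality, and $\mathbb E\log\hat Z_S(\theta)\ge\log Z_S(\theta)-\eta|S|$ by (6).

Take expectations, sum over the blocks, and divide by $T$. Applying Lemma C.2 at both $\theta$ and $\theta'$ yields

$$
\ell(\theta')\ge\ell(\theta)-\eta-\frac{CA^{r+3}}m+\langle g_k,\theta'-\theta\rangle-\frac{CA^3}2\|\theta'-\theta\|^2 .
$$

For $C_r$ large enough, $(g_k,\delta)$ is thus a lower model at $\theta_k$, with the stated $L$ and $\delta$. Theorem 3.2 completes the proof. ∎

### C.3 Proof of Proposition 3.6

Fix $\theta$ and a block $S$, and let $s=|S|$, so that $m\le s\le(2m)^r$. Write $\rho^2=C_r'm^rA^{r+2}\ge1$ and $q=\prod_{t\in S}q_t$. Let $p$ be the density of $P_S$, and let $\zeta=\log(Z_S/\hat Z_S)$.

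**Truncation.** Let $f=p\,\mathbf 1\{\max_t\|z_t\|\le\rho\}$. By Lemma C.1 and Markov's inequality, $\int f\ge1/2$ when $C_r'$ is large enough. Hence

$$X=K^{-s}\sum_j\frac{f(z^j)}{q(z^j)}$$

satisfies $X\le e^{-\zeta}$ and $\mathbb E[X]\ge1/2$.

**Marginal densities.** Set $\Lambda=2\nu A(1+\nu(\rho+1)^2)$. As long as all variables have norm at most $\rho+1$, Assumption 2(iii) shows that shifting one of them by $v_t$ changes $H_S$ by at most $\Lambda\|v_t\|$.

Let $U\subseteq S$. Let $v$ be supported on $U$, with each $v_t$ in the centered cube of side $1/(\Lambda\sqrt d)$. Shifting one site at a time gives $f(z)\le e^{|U|}p(z+v)$. Now integrate over $z_{S\setminus U}$ and average over $v$. Since $p$ integrates to one, the marginal $f_U$ of $f$ on $U$ satisfies

$$f_U\le\big(e\,(\Lambda\sqrt d)^d\big)^{|U|}.$$

On the ball of radius $\rho$, we have $q_t\ge e^{-1/2}(2\pi\rho^2)^{-d/2}$. Writing $q_U=\prod_{t\in U}q_t$, we obtain

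$$\frac{f_U}{q_U}\le\chi^{|U|},\qquad\text{where }\ \chi=e^{3/2}\big(\sqrt{2\pi d}\,\Lambda\rho\big)^d .$$

**Second moment.** Suppose that two index vectors $j$ and $j'$ agree exactly on $U$. Then

$$\mathbb E\Big[\frac{f(z^j)}{q(z^j)}\,\frac{f(z^{j'})}{q(z^{j'})}\Big]=\int\frac{f_U^2}{q_U}\le\chi^{|U|}.$$

For $U=\emptyset$, this expectation equals $(\mathbb E X)^2$. The fraction of pairs that agree exactly on $U$ is at most $K^{-|U|}$. Hence, for $K\ge s\chi$,

$$\operatorname{Var}(X)\le(1+\chi/K)^s-1\le2s\chi/K .$$

Chebyshev's inequality gives $\mathbb P(X<1/4)\le32s\chi/K$.

**Lower tail.** On the event $X\ge1/4$, we have $\zeta\le\log4$. To handle its complement, use Jensen's inequality over $j$, together with $q\le1$ and Lemma C.1:

$$
\zeta\le K^{-s}\sum_j\big(\log Z_S-H_S(\theta,z^j)+\log q(z^j)\big)\le2As+A\,K^{-s}\sum_j\sum_{t\in S}W_t(z^j).
$$

Under $q_t$, the variable $\|z_t\|^2$ has $L^4$ norm at most $4d\rho^2$. Thus $\|\zeta_+\|_4\le\Lambda'$, where $\Lambda'=As(3+4\nu d\rho^2)$. By the Cauchy-Schwarz inequality,

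$$\mathbb E[\zeta_+^2]\le(\log4)^2+\Lambda'^2\sqrt{32s\chi/K}\le4$$

as soon as $K\ge32s\chi\Lambda'^4$.

Since $d\le A$ and $Am\ge2$, this threshold is at most $(Am)^{C_r''d}$ for a suitable $C_r''$. Finally, $\|\zeta_+\|_2\le2\le(2/m)|S|$, which is (6) with $\eta=2/m$. ∎
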